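\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\atanh}{atanh}

\begin{document}
\title{Active Community Detection with the Fewest Queries:\\ Exact Asymptotics and a Threshold for Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many node labels an active learner must query to recover both communities of a Stochastic Block Model (SBM) exactly. For every fixed failure probability, and for average degrees from constant to polylogarithmic, we give an explicit formula for the optimal number $Q^*$ of adaptive queries. Its relative error vanishes both for $Q^*$ and for the number $n-Q^*$ of labels saved. A polynomial-time learner attains it with at most three batches of queries. In the sparse regime, with edge probabilities $a/n$ and $b/n$, two batches are optimal and save $\exp((\log\frac ab+o(1))\log n/\log\log n)$ labels. We prove that a single batch attains this exponent if and only if the model is above the detection threshold. At and below the threshold, the optimal single-batch exponent drops to $\log\frac{a+b}{2\sqrt{ab}}$.
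\end{abstract}

\section{Introduction}

The edges of a network often reveal much about its communities, but seldom the community of every node. An active learner makes up the difference by asking for the labels of nodes that it chooses. Since labels are costly, the basic question is how few of them suffice for full recovery.

The standard setting for this question is the two-community stochastic block model (SBM). Without labels, a partition correlated with the truth can be found exactly when the signal-to-noise ratio (SNR) exceeds $1$ \cite{Mas,MNS1,MNS2}. Full recovery needs logarithmic degrees, and the obstacle to it is the presence of minority nodes, which disagree with at least half of their neighbors \cite{ABH,MNS3}. The effect of randomly revealed labels is studied in \cite{KMS,SN}.

Two earlier works are closest to ours. Gadde, En Gad, Avestimehr and Ortega \cite{Gadde} introduced the critical differential degree and proposed to query the nodes that fall below it. For logarithmic degrees they proved that a sublinear budget suffices in part of the parameter range. They also proved a polynomial lower bound, with a smaller exponent. Kushnir and Mirabelli \cite{KM} proposed the Maximal Expected Model Change (MEMC) learner and considered sparse networks as well. Their main result for $\SNR>1$ (Theorem 3 there) bounds its sample complexity by
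\begin{equation}\label{eq:KM}
m_1+(n-m_1)\Big(e^{-(\sqrt a-\sqrt b)^2/2}+\sum_{k=1}^{|l_c|}P(k;a,b)\Big).
\end{equation}
Here $m_1$ counts the misclassified majority nodes, $P$ is a Skellam law and $l_c$ is the critical degree. Their Theorem 4 gives a related expression for $\SNR<1$. Neither comes with a lower bound for general learners, and for fixed $a,b$ the bracket in (\ref{eq:KM}) exceeds $1$ once $n$ is large. Later work treats the geometric block model \cite{CTL}, the large deviations of the revealed set by the replica method \cite{CSZ}, and adaptive queries that reveal edges instead of labels \cite{BMOT}.

In this paper we replace (\ref{eq:KM}) by an asymptotic equality for the best possible learner (Theorem \ref{thm:main}). One formula covers sparse, logarithmic and intermediate degrees, on both sides of the detection threshold. It includes the leading constant and the dependence on the failure probability. The lower bound holds for every adaptive learner, MEMC included.

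We then ask whether a learner must see some answers before choosing its remaining queries. For fixed $a>b>0$, the largest number of nodes that can be left unqueried is $\exp((\kappa+o(1))\log n/\log\log n)$, where
\[
\kappa=\begin{cases}
\log(a/b)&\text{for adaptive queries, at any SNR},\\
\log(a/b)&\text{for one batch, if }\SNR>1,\\
\log\frac{a+b}{2\sqrt{ab}}&\text{for one batch, if }\SNR\le1
\end{cases}
\]
(Corollary \ref{cor:sparse} and Theorems \ref{thm:above} and \ref{thm:below}). The last value is less than half of the first. Thus the detection threshold, which is defined by weak correlation, also marks a discontinuous transition for full recovery. Complete proofs are in the appendix.

\section{SBM and the Differential Degree}

\begin{definition}
(SBM) The nodes $v\in V=\{1,\dots,n\}$ receive independent uniform labels $X_v\in\{\pm1\}$. Given $X$, the edges of $G$ appear independently, with probability $p=a/n$ between equal labels and $q=b/n$ between different labels. We write
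\[
\rho=\frac ab,\qquad \SNR=\frac{(a-b)^2}{2(a+b)},\qquad L=\frac{\log n}{\log\log n}.
\]
\end{definition}

As in \cite[Definition 1]{KM} and \cite{Gadde}, the labels are independent, so the community sizes are only asymptotically equal. The parameters are known and may depend on $n$. We assume throughout that, for some constant $C_0$,
\begin{equation}\label{eq:A}
b<a\le C_0b,\qquad \SNR\ge 1/C_0,\qquad a\le(\log n)^{C_0}.
\end{equation}
This includes all fixed $a>b>0$ and all fixed multiples of $\log n$. The letters $c,C$ denote positive constants that do not depend on $n$. By (\ref{eq:A}), $b\ge c\,\SNR$ and $b\log^2\rho\asymp\SNR$.

\begin{definition}
(Differential Degree \cite{Gadde,KM}) The differential degree of $v$ is $Z_v=X_v\sum_{u\sim v}X_u$, and $v$ is a minority node if $Z_v\le0$. The Skellam counterpart of $Z_v$ is $Z=N_+-N_-$, where $N_+$ and $N_-$ are independent Poisson variables with means $a/2$ and $b/2$.
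\end{definition}

We have $P_k:=\PP(Z=k)=e^{-(a+b)/2}\rho^{k/2}I_{|k|}(\sqrt{ab})$, and the modified Bessel function $I_k$ decreases in $k\ge0$. Hence
\begin{equation}\label{eq:sym}
P_k=\rho^kP_{-k},\qquad P_{-k-1}\le\rho^{-1/2}P_{-k}\quad(k\ge0).
\end{equation}

Let $M_{uv}=\log\rho$ if $u\sim v$, and $M_{uv}=\log\frac{1-p}{1-q}=O(a/n)$ otherwise. Bayes' rule gives the posterior (see \cite[Theorem 2]{KM}):
\begin{equation}\label{eq:post}
\PP(X=x\mid G)\propto\exp\Big(\frac12\sum_{u<v}M_{uv}x_ux_v\Big).
\end{equation}

Besides textbook inequalities and limit theorems, we use two published results. The abbreviation a.a.s.\ means with probability $1-o(1)$.

\begin{theorem}\label{thm:MNS}
(Detection \cite[Theorems 2.2 and 2.9 of the arXiv version]{MNS2}) Let $a,b$ be bounded and $\SNR\ge\lambda>1$. There is $\epsilon=\epsilon(\lambda)>0$ and a polynomial-time algorithm whose output $Y\in\{\pm1\}^n$ satisfies $|\sum_vX_vY_v|\ge\epsilon n$ a.a.s.
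\end{theorem}

\begin{theorem}\label{thm:LR}
(Spectral Bound \cite[Theorem 5.2]{LR}) Let $A$ be the adjacency matrix of a graph on $n$ nodes with independent edges of probability at most $d/n$, where $d\ge c\log n$. For every $r>0$ there is $C=C(r,c)$ such that $\|A-\EE A\|\le C\sqrt d$ with probability at least $1-n^{-r}$.
\end{theorem}

\section{Active Learning}

\subsection{Queries and batches}

A learner observes $G$, queries labels, and outputs $\hat X$. It may be randomized, and each query may depend on all earlier answers. A \emph{batch} is a set of queries that are all chosen before any of them is answered.

\begin{definition}
(Sample Complexity) For $\delta\in(0,1)$, $Q^*(\delta)$ is the least budget with which some learner, never exceeding that budget, achieves $\PP(\hat X=X)\ge1-\delta$. We define $Q_1^*(\delta)$ in the same way for learners that use one batch. This batch may depend on $G$ in any way.
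\end{definition}

\subsection{The critical degree}

For $0<t<n$ define
\[
\ell(t)=\min\{k\in\mathbb Z:\ n\PP(Z<-k)\le t\},\qquad R(t)=\rho^{\ell(t)}.
\]
This refines the critical degree of \cite{Gadde}. With $\ell=\ell(t)$, put
\begin{equation}\label{eq:Q}
Q(t)=n\PP(Z\le\ell)-\rho^{\ell}\big(t-n\PP(Z<-\ell)\big),
\end{equation}
and let $K(t)=n-Q(t)$ and $m(t)=\min\{Q(t),K(t)\}$.

To interpret these quantities, let $\tau$ be a \emph{random threshold of level $t$}. It equals $\ell$ with probability $(t-n\PP(Z<-\ell))/(nP_{-\ell})$, and $\ell+1$ otherwise. If $\tau$ is independent of $Z$, then (\ref{eq:sym}) gives
\begin{equation}\label{eq:NP}
n\PP(Z\le-\tau)=t,\qquad n\PP(Z\ge\tau)=K(t).
\end{equation}
Imagine a genie who knows the labels of the neighbors of $v$, and who trusts their majority when its margin is at least $\tau$. The genie leaves about $K(t)$ nodes unqueried and makes about $t$ errors. This is Chow's reject rule \cite{Chow}, and $Q(t)/n$ is the Neyman--Pearson error of testing $-Z$ against $Z$ at level $t/n$.

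The function $K$ is continuous and piecewise linear, and its slope $R$ is nonincreasing. Thus
\begin{equation}\label{eq:int}
K(t)=\int_0^tR(s)\,ds,\qquad Q(t)=\int_t^nR(s)\,ds.
\end{equation}
Splitting the event $\{Z\ge\tau\}$ at any real $x$ and using (\ref{eq:sym}) gives the second of the inequalities
\begin{equation}\label{eq:Kb}
tR(t)\le K(t)\le n\PP(Z>x)+t\rho^x .
\end{equation}

\subsection{The algorithms}

Both learners in Fig.~\ref{fig:alg} imitate the genie. When the signal is weak, the nodes that the genie leaves unqueried are rare, and the task is to locate them without querying them. \emph{Screen} does so by successive elimination, in the spirit of \cite{HCN}. When the signal is strong, \emph{Plug-In} replaces the unknown labels by leave-one-out estimates. This device comes from \cite{GMZZ}, and it is used for edge queries in \cite{BMOT}.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.94\linewidth}{
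Both learners draw independent thresholds $\tau_v$ of level $s$. Let $\ell=\ell(s)$.

\medskip
\textbf{\textit{Screen}}$(G,s)$
\begin{enumerate}
\item Query a set $S$ that contains each node independently with probability $\gamma=1/\log\log n$. Call $v\notin S$ a candidate if $|\sum_{u\in S,\,u\sim v}X_u|\ge\gamma\ell/2$.

If $a=o(\log n)$, skip this batch and call $v$ a candidate if $\deg v\ge\ell$.
\item Let $H$ be the set of candidates with no candidate neighbor. Query all remaining nodes outside $H$.
\item For $v\in H$ compute $D_v=\sum_{u\sim v}X_u$. Query $v$ if $|D_v|<\tau_v$. Otherwise output $\sgn D_v$.
\end{enumerate}

\textbf{\textit{Plug-In}}$(G,s)$
\begin{enumerate}
\item For each $v$ compute a labeling $Y^v$ of $G-v$ by Lemma \ref{lem:init}. Choose its global sign to agree best with $Y^1$. Let $\hat D_v=\sum_{u\sim v}Y^v_u$.
\item Query all $v$ with $|\hat D_v|<\tau_v$, and one uniformly random node $u_0\ne1$.
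\item For each unqueried $v$ output $X_{u_0}Y^1_{u_0}\sgn\hat D_v$.
\end{enumerate}}}
\caption{The two active learners.}\label{fig:alg}
\end{figure}

\section{Sample Complexity Analysis}

Our main result applies whenever the expected number of minority nodes diverges. When that number tends to zero, the graph alone determines the partition \cite{MNS3}.

\begin{theorem}\label{thm:main}
(Optimal Sample Complexity) Assume (\ref{eq:A}) and $n\PP(Z\le0)\to\infty$. Fix $\delta\in(0,1)$ and let $t=\log\frac1{1-\delta}$. Then
\[
\frac{Q^*(\delta)}{Q(t)}\to1\qquad\text{and}\qquad\frac{n-Q^*(\delta)}{n-Q(t)}\to1 .
\]
Both limits are attained in polynomial time with at most three batches. Two batches suffice if $a=o(\log n)$, and one suffices if $\SNR\ge c\log n$.
\end{theorem}

\noindent\textbf{Proof sketch:} A learner cannot notice a flip of labels that it did not query, and flipping $v$ multiplies the posterior by about $\rho^{-Z_v}$. If noticeably more than $K(t)$ nodes are unqueried, these factors sum to more than $t$, however the nodes were chosen. Flipping several nodes at once then pushes the success probability below $e^{-t}$. Conversely, the number of errors of the genie is asymptotically Poisson, and our learners depart from its decisions on only $o(m(t))$ nodes.

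\medskip
The proof uses four auxiliary results. The first describes the critical degree.

\begin{lemma}\label{lem:crit}
Assume $n\PP(Z\le0)\to\infty$, which always holds if $\SNR=o(\log n)$. Fix $t>0$.
\begin{enumerate}
\item[(a)] $R(t)\to\infty$ and $m(t)\ge cR(t)$. Also $R(s)\asymp R(t)$ for each fixed $s>0$.
\item[(b)] If $\log R(t)=O(\log\log n)$, then $Q(t)\le n^{1/4+o(1)}$.
\item[(c)] If $\SNR=o(\log n)$, then $\ell(t)^2\ge ca\log n$, $\ell(t)\ge cL$ and $K(t)=o(n)$.
\end{enumerate}
\end{lemma}

Call a quantity \emph{negligible}, written $\mathrm{negl}$, if it is $O(n^{-r})$ for every $r$. Call $X$ \emph{balanced} if $|\sum_vX_v|\le\sqrt n\log n$, and put $\Delta=10a+\log n\log\log n$. By Chernoff bounds, $X$ is balanced and all degrees are at most $\Delta$, except with negligible probability. The next lemma compares differential degrees with independent copies $Z^1,Z^2,\dots$ of $Z$, even on rare events.

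\begin{lemma}\label{lem:dec}
Fix $j$. Uniformly over balanced $X$, distinct nodes $v_1,\dots,v_j$ and functions $g:\mathbb Z^j\to[0,1]$,
\begin{equation}\label{eq:dec}
\EE[g(Z_{v_1},\dots,Z_{v_j})\mid X]=(1+O(n^{-1/3}))\,\EE g(Z^1,\dots,Z^j)+\mathrm{negl}.
\end{equation}
The same holds if the edges among $v_1,\dots,v_j$ are deleted. Moreover, for $g:\mathbb Z\to[0,1]$ and $\mu=n\EE g(Z)$,
\begin{align}
\EE g(Z\pm1)&\le C\Delta\,\EE g(Z)+\mathrm{negl},\label{eq:shift}\\
\textstyle\sum_vg(Z_v)&=\mu+O_P(1+\sqrt\mu+n^{-1/6}\mu).\label{eq:conc}
\end{align}
Estimate (\ref{eq:conc}) also holds for $\sum_v g(Z_v,\tau_v)$, with independent thresholds $\tau_v$ of a common level and $\mu=n\EE g(Z,\tau)$.
\end{lemma}

For $J\subseteq V$, let $X^J$ be $X$ with the labels in $J$ flipped, and let $\Lambda(J)$ be the ratio of the posterior probabilities of $X^J$ and $X$ given $G$. The following lemma extends the flipping argument of \cite{ABH,MNS3} to adaptive queries.

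\begin{lemma}\label{lem:flip}
Let $U$ be the set of nodes that a learner leaves unqueried. For every $z>0$,
\[
\PP\Big(\hat X=X,\ \sum_{J\subseteq U}\Lambda(J)\ge z\Big)\le\frac1z .
\]
If $X$ is balanced and all degrees are at most $\Delta$, then $\Lambda(J)=(1+o(1))\prod_{v\in J}\rho^{-Z_v}$, uniformly over independent sets $J$ of bounded size.
\end{lemma}

Finally, \emph{Plug-In} needs a standard initial estimate with a small failure probability.

\begin{lemma}\label{lem:init}
If $\SNR\ge c\log n$, there is $c'>0$ with the following property. From $G-v$ one can compute in polynomial time a labeling $Y^v$ that, with probability $1-O(n^{-4})$, differs from $X$ or from $-X$ on at most $n^{1-c'}$ nodes.
\end{lemma}

For sparse networks the formula takes a simple form.

\begin{corollary}\label{cor:sparse}
Fix $a>b>0$ and $\delta$, and let $t$ be as in Theorem \ref{thm:main}. Then $\ell=\ell(t)\sim L$ and
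\[
n-Q^*(\delta)\sim\rho^{\ell}\big(t+(\rho-1)\,n\PP(Z<-\ell)\big)=e^{(\log\rho+o(1))L}.
\]
\end{corollary}

In particular, every learner needs $n-n^{o(1)}$ queries for full recovery of a sparse network, at any SNR. The SNR does matter once the learner is restricted to one batch.

\subsection{The SNR $>1$ case}

\begin{theorem}\label{thm:above}
(One Batch Above the Threshold) Fix $a>b>0$ with $\SNR>1$, and fix $\delta\in(0,1)$. Then
\[
n-Q_1^*(\delta)=e^{(\log\rho+o(1))L},
\]
and this is attained in polynomial time.
\end{theorem}

\noindent\textbf{Proof sketch:} Detection supplies a large set with a slight bias toward one community. Nodes with many neighbors in that set form a large set that is almost pure. Nodes with almost $L$ neighbors in the second set can safely be left unqueried. Both steps follow from the next lemma, where
\[
\kappa_0=\log\frac{a+b}{2\sqrt{ab}}.
\]

\begin{lemma}\label{lem:amp}
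Fix $a>b>0$. Let $F$ be a fixed set of nodes, and condition on $G-F$ and on the labels outside $F$. Let $T\subseteq V\setminus F$ have at least $cn$ nodes, of which a fraction $\varphi\ge\frac12$ has label $\sigma$. For $1\le k\le L$, let $F_k$ be the set of nodes of $F$ with exactly $k$ neighbors in $T$. Then the nodes of $F$ lie in $F_k$ independently, each with probability $e^{O(k)}/k!$. Given $v\in F_k$:
\begin{enumerate}
\item[(a)] $X_v\ne\sigma$ with probability at most $2e^a\big(\frac{\varphi b+(1-\varphi)a}{\varphi a+(1-\varphi)b}\big)^k$;
\item[(b)] if $\varphi=\frac12+o(1)$, then $X_v\sum_{u\in T,\,u\sim v}X_u\le0$ with probability at most $e^{-(\kappa_0-o(1))k}$.
\end{enumerate}
\end{lemma}

\subsection{The SNR $\le1$ case}

\begin{theorem}\label{thm:below}
(One Batch At and Below the Threshold) Fix $a>b>0$ with $\SNR\le1$, and fix $\delta\in(0,1)$. Then
\[
n-Q_1^*(\delta)=e^{(\kappa_0+o(1))L},
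\]
and this is attained in polynomial time. For fixed $\varepsilon>0$, a one-batch learner that leaves at least $e^{(\kappa_0+\varepsilon)L}$ nodes unqueried succeeds with probability $o(1)$.
\end{theorem}

\noindent\textbf{Proof sketch:} As in \cite{MNS1}, we reveal the labels far from a node and compare its neighborhood with a broadcast tree. Nonreconstruction at a typical node is not enough here, because the learner picks the $n^{o(1)}$ most favorable nodes. We show that at \emph{every} node with a tree-like neighborhood, the distant labels bias only $o(L)$ neighbors. The other neighbors split evenly with probability at least $e^{-(\kappa_0+o(1))L}$, and Lemma \ref{lem:flip} finishes the proof.

\medskip
Let $d=(a+b)/2$ and $\theta=(a-b)/(a+b)$, so that $\SNR=d\theta^2$. In the \emph{broadcast tree} the root has a uniform label, and each node has $\mathrm{Poisson}(d)$ children. Each child independently copies the label of its parent with probability $(1+\theta)/2$, and takes the opposite label otherwise. Let $y_h$ be the conditional mean of the root label, given the tree and the labels at depth $h$. That $y_h\to0$ for $\SNR\le1$ is classical (see \cite{EKPS,MNS1}). We need a tail bound that remains strong at $\SNR=1$.

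\begin{lemma}\label{lem:tree}
Fix $a>b>0$ with $\SNR\le1$. For all fixed $\eta,r>0$ we have $\PP(|y_h|>\eta)=O(h^{-r})$ as $h\to\infty$.
\end{lemma}

Now take $h=\lceil\sqrt{\log n}\rceil$. Call $v$ \emph{tree-like} if its ball of radius $h+1$ in $G$ induces a tree. For a neighbor $u$ of such a node, let $y_{u\to v}$ be the function $y_h$ evaluated on the subtree rooted at $u$, with the true labels at distance $h+1$ from $v$.

\begin{lemma}\label{lem:reg}
Fix $a>b>0$ with $\SNR\le1$, and fix $\eta>0$. The following hold a.a.s. All degrees are at most $(1+\eta)L$. All balls of radius $2h+3$ have at most $e^{o(L)}$ nodes. All but $e^{o(L)}$ nodes are tree-like. Every tree-like $v$ has at most $\eta L$ neighbors $u$ with $|y_{u\to v}|>\eta$.
\end{lemma}

\subsection{Growing vs.\ Sparse Degree Regimes}

As the degree and the signal grow, Theorem \ref{thm:main} describes the passage from querying almost every node to querying almost none.

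\begin{corollary}\label{cor:grow}
Under the assumptions of Theorem \ref{thm:main}:
\begin{enumerate}
\item[(a)] If $a/\log n\to\infty$ and $\SNR=o(\log n)$, then $\log(n-Q^*(\delta))\sim\sqrt{8\,\SNR\log n}$.
\item[(b)] With $\Phi$ the standard normal distribution function,
\[
\frac{Q^*(\delta)}n=\Phi\Bigg(\frac{\log n-\frac{a-b}2\log\rho}{\sqrt{(a+b)/2}\,\log\rho}\Bigg)+o(1).
\]
\end{enumerate}
\end{corollary}

Part (b) carries Strassen's normal approximation for hypothesis testing \cite{Str} over to label queries.

\appendix
\section{Proofs}

Whenever we distinguish asymptotic cases, we pass to a subsequence on which one of them holds.

\subsection{Theorem \ref{thm:main}}
\begin{proof}
Write $Q,K,R,m$ for the values at $t$. We must show that $Q^*(\delta)=Q+o(m)$.

\medskip\noindent\textbf{1. Lower bound.} Fix $\varepsilon>0$ and a learner with budget at most $Q-\varepsilon m$. Its unqueried set satisfies $|U|\ge K+\varepsilon m$. Define
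\[
w(z)=\min\{\rho^{-z},1/R\},\qquad f(z)=1-Rw(z)\in[0,1],\qquad w_v=w(Z_v).
\]
By (\ref{eq:sym}) and (\ref{eq:Q}),
\[
n\EE f(Z)=n\sum_{k>\ell(t)}(P_k-RP_{-k})=K-Rt,\qquad n\EE(1-f(Z))=Q+Rt.
\]
By Lemma \ref{lem:crit}(a), one of these two means is $O(m)$, and $m\to\infty$. Applying (\ref{eq:conc}) to $f$ or to $1-f$ gives $\sum_{v\in V}f(Z_v)=K-Rt+o_P(m)$. Therefore, whichever set $U$ the learner chooses,
\[
\sum_{v\in U}w_v\ge\frac1R\Big(|U|-\sum_{v\in V}f(Z_v)\Big)\ge t+\frac{(\varepsilon-o_P(1))\,m}R .
\]
Since $m\ge cR$, this exceeds a constant $t'>t$ a.a.s. All weights are at most $1/R=o(1)$, so we can choose $U'\subseteq U$ with total weight in $[t',t'+1/R]$.

We claim that the sum of $w_uw_v$ over adjacent pairs in $U'$ is $o_P(1)$. If $R\ge\Delta\log n$, it is a.a.s.\ at most $(t'+1)\Delta/R=o(1)$. Otherwise Lemma \ref{lem:crit}(b) applies, and we bound the sum over all edges of $G$. Deleting the edge $uv$ changes each of $w_u,w_v$ by a factor of at most $\rho$. Given $X$, the changed weights are independent of that edge. Lemma \ref{lem:dec} then gives
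\[
\EE\sum_{u\sim v}w_uw_v\le\frac{Ca}n\big(n\EE w(Z)\big)^2+o(1)=\frac{Ca}n\Big(\frac QR+t\Big)^2+o(1)=o(1),
\]
which proves the claim.

Fix $i$ and expand $(\sum_{v\in U'}w_v)^i$. The terms with a repeated node contribute $O(1/R)$, and those with an adjacent pair contribute $o_P(1)$. So the sum of $\prod_{v\in J}w_v$ over independent $i$-subsets $J$ of $U'$ is $(t')^i/i!+o_P(1)$. As $\rho^{-Z_v}\ge w_v$, the second part of Lemma \ref{lem:flip} gives, for every fixed $j$,
\[
\sum_{J\subseteq U}\Lambda(J)\ge\sum_{i=0}^j\frac{(t')^i}{i!}-o_P(1).
\]
Apply the first part of that lemma and then let $j\to\infty$. We obtain $\limsup\PP(\hat X=X)\le e^{-t'}<1-\delta$. Hence $Q^*(\delta)>Q-\varepsilon m$ for large $n$.

\medskip\noindent\textbf{2. The genie.} Fix $s\in(t/2,t)$, and from now on write $\ell=\ell(s)$. By Lemma \ref{lem:crit}(a), $\ell\ge1$ for large $n$. Let
\[
W=\{v:|Z_v|\ge\tau_v\},\qquad N_{\rm err}=\#\{v:Z_v\le-\tau_v\}.
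\]
By (\ref{eq:NP}), $n\PP(|Z|\ge\tau)=K(s)+s$ and $n\PP(|Z|<\tau)=Q(s)-s$. Applying (\ref{eq:conc}) to the smaller of these gives
\[
n-|W|=Q(s)+o_P(m(s)).
\]
By (\ref{eq:NP}) and (\ref{eq:dec}), the $j$th factorial moment of $N_{\rm err}$ tends to $s^j$ for each $j$. Thus $\PP(N_{\rm err}=0)\to e^{-s}$.

Steps 3 and 4 give a learner that makes $Q(s)+o_P(m(s))$ queries and succeeds with probability at least $e^{-s}-o(1)$. This is enough, for the following reason. By (\ref{eq:int}) and Lemma \ref{lem:crit}(a),
\[
0\le Q(s)-Q\le(t-s)R(t/2)\le C(t-s)m,
\]
with $C$ independent of $s$. In particular $m(s)=O(m)$. Given $\varepsilon>0$, choose $s$ with $C(t-s)<\varepsilon/2$, and stop the learner if it is about to exceed $Q+\varepsilon m$ queries. It still succeeds with probability at least $e^{-s}-o(1)>1-\delta$.

\medskip\noindent\textbf{3. \emph{Screen}, for $\SNR=o(\log n)$.} The set $H$ is independent, so every $D_v$ in the last step is known. The unqueried set is $H\cap W$, and the output is correct if $N_{\rm err}=0$. By Lemma \ref{lem:crit}(c), $m(s)=K(s)$. It therefore suffices to prove $\EE|W\setminus H|=o(\EE|W|)+o(1)$.

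Fix $v$. Condition on a balanced $X$, on $\tau_v$ and on all edges at $v$, and suppose that $v\in W$ and $\deg v\le\Delta$. We show that $v\notin H$ has conditional probability $o(1)$, uniformly.

First, $v\in S$ with probability $\gamma=o(1)$. Second, $\sum_{u\in S,\,u\sim v}X_u$ has a mean of absolute value at least $\gamma\ell$, and variance at most $\gamma\Delta$. By Chebyshev's inequality, its absolute value is below $\gamma\ell/2$ with probability at most $4\Delta/(\gamma\ell^2)$. This is $o(1)$ by Lemma \ref{lem:crit}(c).

Third, if $v\notin S$, every other candidate lies in
\[
B=\Big\{u\ne v:\ \Big|\sum_{u'\in S\setminus\{v\},\,u'\sim u}X_{u'}\Big|\ge\gamma\ell/2\Big\}.
\]
Given $X$, this set is independent of the edges at $v$. Averaged over $S$ and $G-v$, the sum in its definition has independent terms bounded by $1$ and variance at most $\gamma a$. Its mean has absolute value at most $\gamma(a-b)/2+o(1)$. This is $o(\gamma\ell)$, because $(a-b)^2\le4a\,\SNR=o(\ell^2)$. Bernstein's inequality gives
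\[
\PP(u\in B\mid X)\le2\exp\Big(-\frac{c\gamma\ell^2}{a+\ell}\Big)\le2e^{-c\gamma L}=o(1/\Delta).
\]
So $v$ has a neighbor in $B$ with probability $o(1)$, as required.

In the two-batch variant, every node of $W$ has degree at least $\ell$ and is a candidate. Take $B$ to be the set of nodes with degree at least $\ell-1$ in $G-v$. Since $a=o(\log n)$, Lemma \ref{lem:crit}(c) gives $\ell/a\to\infty$. Hence $\PP(u\in B\mid X)\le2^{1-\ell}=o(1/\Delta)$, and the same conclusion follows.

\medskip\noindent\textbf{4. \emph{Plug-In}, for $\SNR\ge c\log n$.} Let $\tilde Y^v$ be whichever of $\pm Y^v$ is closer to $X$, and put $\hat Z_v=X_v\sum_{u\sim v}\tilde Y_u^v$. A.a.s.\ Lemma \ref{lem:init} succeeds for all $v$, and $\tilde Y^1_{u_0}=X_{u_0}$. Then $X_{u_0}Y^1_{u_0}Y^v=\tilde Y^v$ for all $v$. The learner thus queries $u_0$ and the nodes with $|\hat Z_v|<\tau_v$, and it errs only at nodes with $\hat Z_v\le-\tau_v$.

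Condition on $\tau_v$, on a balanced $X$, and on a graph $G-v$ for which Lemma \ref{lem:init} succeeds. Write $Z_v=Z'+\xi$, where $\xi$ is the contribution of the nodes that $\tilde Y^v$ mislabels. Then $\hat Z_v=Z'-\xi$, and $Z'$ and $\xi$ are independent. We have $\PP(\xi\ne0)\le an^{-c'}$. With $j=\lceil5/c'\rceil$, we also have $\PP(|\xi|>j)\le(an^{-c'})^j=O(n^{-4})$. For $E\subseteq\mathbb Z$ and $|i|\le j$, the bound $\PP(\xi=0)\ge\frac12$, followed by (\ref{eq:dec}) and (\ref{eq:shift}), gives
\[
\PP(Z'+i\in E)\le2\PP(Z_v+i\in E)\le C\Delta^j\,\PP(Z\in E)+\mathrm{negl}.
\]
Summing over the nonzero values of $\xi$, we get
\begin{equation}\label{eq:plug}
\PP\big(\hat Z_v\ne Z_v,\ \{Z_v,\hat Z_v\}\cap E\ne\emptyset\big)\le n^{-c'/2}\,\PP(Z\in E)+O(n^{-4}).
\end{equation}

If exactly one of $|Z_v|,|\hat Z_v|$ is below $\tau_v$, then the event in (\ref{eq:plug}) occurs both for $E=\{z:|z|<\tau_v\}$ and for its complement. The expected number of such nodes is thus at most $n^{-c'/2}(m(s)+s)+o(1)$. So the learner makes $Q(s)+o_P(m(s))$ queries. Taking $E=\{z:z\le-\tau_v\}$ shows that the expected number of nodes with $\hat Z_v\le-\tau_v<Z_v$ is $o(1)$. The learner therefore succeeds with probability at least $\PP(N_{\rm err}=0)-o(1)$.
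\end{proof}

\subsection{Lemma \ref{lem:crit}}
\begin{proof}
We begin with two inequalities. By (\ref{eq:sym}),
\[
\sum_k\sqrt{P_kP_{-k}}=\EE\rho^{-Z/2}=e^{-(\sqrt a-\sqrt b)^2/2}\ge e^{-\SNR}.
\]
By Cauchy--Schwarz, the square of the left side is at most $\sum_k\min(P_k,P_{-k})\sum_k\max(P_k,P_{-k})\le4\PP(Z\le0)$. Thus
\begin{equation}\label{eq:min}
\PP(Z\le0)\ge\tfrac14e^{-2\SNR}.
\end{equation}
In particular $n\PP(Z\le0)\to\infty$ if $\SNR=o(\log n)$.

Next, a Poisson variable $N$ with mean $\mu$ satisfies
\[
\mu^j\,\EE g(N+j)=\EE[N(N-1)\cdots(N-j+1)g(N)].
\]
In particular $\EE N^k=\mu\EE(N+1)^{k-1}$, and induction gives $\|N\|_k\le\mu+k$. Apply the identity to $N_-$ and use H\"older's inequality. For integers $j\ge0$ and $r\ge2$, and with $\ell=\ell(t)$,
\begin{equation}\label{eq:hold}
\PP(Z-j<-\ell)\le\PP(Z<-\ell)^{1-1/r}\,\Big\|\frac{2N_-}b\Big\|_{rj}^j\le\Big(\frac tn\Big)^{1-1/r}\Big(1+\frac{2rj}b\Big)^j.
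\end{equation}

For large $n$ we have $n\PP(Z\le0)>t$, so $\ell\ge0$. Take $j=2\ell+1$. The consequences of (\ref{eq:A}) give $j^2/b\le C(1+\log R(t))^2/\SNR$, and hence
\begin{equation}\label{eq:hold2}
n\PP(Z\le\ell)\le Cn^{1/r}\exp\Big(\frac{Cr(1+\log R(t))^2}{\SNR}\Big),
\end{equation}
with $C$ independent of $r$. The choice $r=4$ proves (b).

For (a), suppose that $R(t)$ is bounded along a subsequence. With $r=4$, (\ref{eq:hold2}) gives $\PP(Z\le0)=O(n^{-3/4})$, so $\SNR\ge c\log n$ by (\ref{eq:min}). With $r=\lceil\log n\rceil$ it then gives $n\PP(Z\le0)=O(1)$, a contradiction. So $R(t)\to\infty$.

For $s<s'$, put $k=\max\{\ell(s'),0\}$ and $j=\lceil2\log(s'/s)/\log\rho\rceil$. By (\ref{eq:sym}), $n\PP(Z<-k-j)\le\rho^{-j/2}s'\le s$. Hence
\[
R(s')\le R(s)\le\rho\,(s'/s)^2\max\{R(s'),1\}.
\]
This shows that $R(s)\asymp R(t)$ for each fixed $s$. By (\ref{eq:int}), $K(t)\ge tR(t)$ and $Q(t)\ge tR(2t)$, which completes (a).

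For (c), take $r=2$ and $j=\ell+1$ in (\ref{eq:hold}). The left side is $\PP(Z\le0)$, which is $n^{-o(1)}$ by (\ref{eq:min}). So $j\log(1+4j/b)\ge\frac13\log n$ for large $n$. Using $\log(1+x)\le x$ gives $\ell^2\ge ca\log n$, and using $b\ge c$ gives $\ell\ge cL$. Now $\EE Z=o(\ell)$ and $\operatorname{Var}Z=o(\ell^2)$, so $K(t)\le n\PP(Z\ge\ell)=o(n)$.
\end{proof}

\subsection{Lemma \ref{lem:dec}}
\begin{proof}
We have $\EE g(Z+1)=\frac2a\EE[N_+g(Z)]$ and $\EE g(Z-1)=\frac2b\EE[N_-g(Z)]$. The contribution of $N_\pm>\Delta$ is negligible, which proves (\ref{eq:shift}).

Delete the edges among $v_1,\dots,v_j$. Given $X$, the numbers of neighbors of these nodes in the two communities are $2j$ independent binomials, each with $n'=n/2+O(\sqrt n\log n)$ trials. Uniformly for $k\le\Delta$,
\[
\binom{n'}kp^k(1-p)^{n'-k}=\Big(1+O\Big(\frac{\Delta\log n}{\sqrt n}\Big)\Big)e^{-a/2}\frac{(a/2)^k}{k!},
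\]
and likewise for $q$ and $b$. Values above $\Delta$ have negligible probability under both laws. This proves (\ref{eq:dec}) with the edges deleted.

The deleted edges are independent of these binomials, and some such edge is present with probability $O(a/n)$. Restoring them shifts each coordinate by less than $j$. By (\ref{eq:shift}), such a shift multiplies $\EE g(Z^1,\dots,Z^j)$ by at most $(C\Delta)^{j^2}$, up to a negligible term. This proves (\ref{eq:dec}).

Finally, (\ref{eq:conc}) follows from Chebyshev's inequality and the cases $j=1,2$ of (\ref{eq:dec}). Independent thresholds can be averaged out before (\ref{eq:dec}) is applied.
\end{proof}

\subsection{Lemma \ref{lem:flip}}
\begin{proof}
Condition on $G$, on the learner's random bits and on all its answers. These determine $U$ and $\hat X$. The labelings that produce the same run are exactly those that agree with the answers outside $U$. If $\hat X$ is not among them, the learner fails. Otherwise it succeeds with conditional probability $1/\Sigma$, where
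\[
\Sigma=\sum_{J\subseteq U}\frac{\PP(X=x^J\mid G)}{\PP(X=x\mid G)}\bigg|_{x=\hat X}.
\]
On success, $\Sigma=\sum_{J\subseteq U}\Lambda(J)$. The probability in the lemma is therefore at most $\EE[\Sigma^{-1}\mathbf 1\{\Sigma\ge z\}]\le1/z$.

By (\ref{eq:post}), $\log\Lambda(J)=-\sum_{u\in J,\,v\notin J}M_{uv}X_uX_v$. If $J$ is independent, the edges contribute $-\log\rho\sum_{u\in J}Z_u$. The non-edges contribute $O(\frac an|J|(\sqrt n\log n+\Delta+|J|))=o(1)$.
\end{proof}

\subsection{Lemma \ref{lem:init}}
\begin{proof}
Split $V\setminus\{v\}$ into fixed halves $V_1,V_2$. Except with negligible probability, each half has $n/4+o(n)$ nodes of each label. Condition on such an $X$, and let $A$ be the adjacency matrix of $G[V_1]$. Since $a\ge2\SNR\ge c\log n$, Theorem \ref{thm:LR} gives
\[
\Big\|A-\frac{p+q}2\mathbf 1\mathbf 1^T-\frac{p-q}2X_{V_1}X_{V_1}^T\Big\|\le C\sqrt a
\]
with probability $1-O(n^{-4})$. By the Davis--Kahan theorem, the signs of the leading eigenvector of $A-\frac{p+q}2\mathbf 1\mathbf 1^T$ agree with $\sigma X_{V_1}$, for some $\sigma=\pm1$, on all but $O(na/(a-b)^2)=o(n)$ nodes.

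Choose sets $T_+,T_-\subseteq V_1$, each of $\lfloor n/5\rfloor$ nodes, with positive and negative signs respectively. Label $u\in V_2$ by the sign of its number of neighbors in $T_+$ minus its number in $T_-$. Given $X$ and $G[V_1]$, these differences are independent. They have means $\sigma X_u(1-o(1))(a-b)/5$ and variances at most $a$. By Bernstein's inequality, each label differs from $\sigma X_u$ with probability at most $e^{-c\,\SNR}\le n^{-2c'}$, for a suitable $c'\in(0,\frac12)$. By a Chernoff bound there are at most $n^{1-c'}/2$ errors, except with negligible probability.

Label $V_1$ in the same way, with the halves exchanged. Choose the global sign on $V_1$ to agree best with the eigenvector signs found in the first paragraph.
\end{proof}

\subsection{Corollary \ref{cor:sparse}}
\begin{proof}
For fixed $a,b$ we have $P_{-k}\sim e^{-(a+b)/2}(b/2)^k/k!$ as $k\to\infty$. Stirling's formula gives $\ell\sim L$. Both tails of $Z$ are asymptotic to their first terms, so $\PP(Z>\ell)\sim\rho^{\ell+1}\PP(Z<-\ell)$ by (\ref{eq:sym}). Substitute this in (\ref{eq:Q}), recall that $n\PP(Z<-\ell)\le t$, and apply Theorem \ref{thm:main}.
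\end{proof}

\subsection{Theorem \ref{thm:above}}
\begin{proof}
Since $Q_1^*\ge Q^*$, Corollary \ref{cor:sparse} bounds $n-Q_1^*$ from above. For the matching learner, fix $\beta>0$ with $(1-2\beta)\SNR>1$, and fix a small $\eta>0$. Split $V$ into fixed sets $V_0,F,F'$ with $|F|=|F'|=\lfloor\beta n\rfloor$.

The graph $G[V_0]$ is an SBM with signal-to-noise ratio at least $(1-2\beta)\SNR$. Apply Theorem \ref{thm:MNS} to it, and let $T_0=\{v\in V_0:Y_v=1\}$. We have $\sum_{T_0}X_v=\frac12\sum_{V_0}(X_v+X_vY_v)$. So a.a.s.\ $T_0$ has at least $cn$ nodes, and a fraction at least $\frac12+c$ of them share a label $\sigma$.

Let $T_1$ consist of the nodes of $F$ with exactly $k_1$ neighbors in $T_0$. Apply Lemma \ref{lem:amp}(a) and the law of large numbers, with $k_1$ a sufficiently large constant. A.a.s.\ $T_1$ has linear size, and a fraction at least $1-\eta$ of it has label $\sigma$.

Let $T_2$ consist of the nodes of $F'$ with exactly $k=\lfloor(1-\eta)L\rfloor$ neighbors in $T_1$. As $k!=n^{1-\eta+o(1)}$, Lemma \ref{lem:amp} gives $|T_2|=n^{\eta+o(1)}$ a.a.s. Given $T_2$, each of its nodes has a label other than $\sigma$ with probability at most $e^{-(\log\rho-C\eta)L}$, where $C$ depends only on $a,b$.

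All three sets are computed without queries. Leave the first $\lfloor e^{(\log\rho-(C+1)\eta)L}\rfloor$ nodes of $T_2$ unqueried, query all other nodes, and give the unqueried ones the majority label of $T_1$. By a union bound the error probability is $o(1)$. Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Lemma \ref{lem:amp}}
\begin{proof}
Under the conditioning, different nodes of $F$ have independent labels and independent edges to $T$. Given $X_v=\pm\sigma$, the number of neighbors of $v$ in $T$ is a sum of independent Bernoulli variables with parameters $O(1/n)$. Its mean is, respectively,
\[
\mu_+=\frac{|T|}n\big(\varphi a+(1-\varphi)b\big)\quad\text{or}\quad\mu_-=\frac{|T|}n\big(\varphi b+(1-\varphi)a\big),
\]
and both means lie in $[cb,a]$. This number equals $k$ with probability $(1+O(k^2/n))e^{-\mu_\pm}\mu_\pm^k/k!$. That proves the first claim, and Bayes' rule gives (a).

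For (b), condition also on $X_v$. Up to a factor $1+o(1)$ in each point probability, the number of the $k$ neighbors that agree with $v$ is binomial with parameter $\pi=\frac a{a+b}+o(1)$. By the Chernoff bound, such a binomial is at most $k/2$ with probability at most $(2\sqrt{\pi(1-\pi)})^k=e^{-(\kappa_0-o(1))k}$.
\end{proof}

\subsection{Theorem \ref{thm:below}}
\begin{proof}
\textbf{1. The learner.} Fix a small $\eta>0$. Split $V$ into halves $T$ and $F$, and let $k=\lfloor(1-\eta)L\rfloor$. By Lemma \ref{lem:amp}, $|F_k|=n^{\eta+o(1)}$ a.a.s. Leave the first $\lfloor e^{(\kappa_0-\eta)k}\rfloor$ nodes of $F_k$ unqueried, and label each by the majority of its neighbors in $T$. By Lemma \ref{lem:amp}(b) and a union bound, the error probability is $o(1)$. Hence $n-Q_1^*(\delta)\ge e^{(\kappa_0-o(1))L}$.

\medskip\noindent\textbf{2. The converse.} Suppose that a one-batch learner leaves a set $U$ of at least $e^{(\kappa_0+\varepsilon)L}$ nodes unqueried. Fix its random bits, so that $U$ is a function of $G$. Let $\eta>0$ be small in terms of $\varepsilon,a,b$.

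By Lemma \ref{lem:reg}, a.a.s.\ a greedy choice gives a set $U'\subseteq U$ of $\lceil e^{(\kappa_0+\varepsilon/2)L}\rceil$ tree-like nodes at pairwise distances greater than $2h+3$. This choice depends only on $G$. Let $I$ be the union of their balls of radius $h$, so that $|I|=n^{o(1)}$.

Condition on $G$ and on all labels outside $I$. This determines $y_{u\to v}$ for every $v\in U'$ and $u\sim v$. We may assume that the degree bound of Lemma \ref{lem:reg} holds, that its last conclusion holds at every $v\in U'$, and that $|\sum_{u\notin I}X_u|\le2\sqrt n\log n$.

As the labels in $I$ vary, the non-edge terms in the exponent of (\ref{eq:post}) change by $O(|I|\log n/\sqrt n)=o(1)$. Also, $\rho^{x_ux_v/2}$ is proportional to $1+\theta x_ux_v$. So the conditional law of $X_I$ is within a factor $1+o(1)$ of the law proportional to $\prod(1+\theta x_ux_v)$, where the product is over the edges that meet $I$. We may work under this second law, which makes the different balls independent.

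Fix $v\in U'$ and sum out the labels at distances $2,\dots,h$ from it. The joint law of the labels of $v$ and its neighbors is then proportional to
\[
\prod_{u\sim v}(1+\theta x_vx_u)(1+y_{u\to v}x_u).
\]
Given $x_v$, the products $x_vx_u$ are independent. If $|y_{u\to v}|\le\eta$, then
\[
\PP(x_vx_u=\pm1\mid x_v)=\frac{1\pm\theta}2\cdot\frac{1\pm x_vy_{u\to v}}{1+\theta x_vy_{u\to v}}\ge(1-2\eta)\frac{1\pm\theta}2.
\]
Let $k\le(1+\eta)L$ be the number of neighbors with $|y_{u\to v}|\le\eta$. Since $\sqrt{1-\theta^2}=e^{-\kappa_0}$, exactly $\lceil k/2\rceil$ of them agree with $v$ with probability at least
\[
(1-2\eta)^k\binom k{\lceil k/2\rceil}2^{-k}(1-\theta^2)^{k/2}\ge\frac{(1-2\eta)^ke^{-\kappa_0k}}{k+1}\ge e^{-(\kappa_0+C\eta)L},
\]
where $C$ depends only on $a,b$. There are at most $\eta L$ other neighbors, so on this event $Z_v\le\eta L+1$.

These events are independent over $v\in U'$. For small $\eta$, a.a.s.\ at least $e^{\varepsilon L/4}$ of them occur, and then
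\[
\sum_{v\in U}\rho^{-Z_v}\ge e^{\varepsilon L/4}\rho^{-\eta L-1}\to\infty.
\]
Lemma \ref{lem:flip}, with only the singletons $J$ counted, gives $\PP(\hat X=X)\to0$.
\end{proof}

\subsection{Lemma \ref{lem:tree}}
\begin{proof}
We first show that $e_h:=\EE y_h^2\le2/h$. This is a case of the information-percolation bound \cite{AB,PW}, and we include a direct proof.

Condition on the root having $k$ children. Let $y^{(i)}$ be the value of $y_{h-1}$ on the subtree of the $i$th child, and put $z_i=\theta y^{(i)}$. Bayes' rule gives
\begin{equation}\label{eq:rec}
\atanh y_h=\sum_i\atanh z_i .
\end{equation}
Let $\psi=\frac12\prod_i(1+z_i)+\frac12\prod_i(1-z_i)$. Then $1-y_h^2=\psi^{-2}\prod_i(1-z_i^2)$. Moreover, $\psi$ is the density of the joint law of the $k$ subtree observations with respect to the product of their marginals. Under that product law, the $z_i$ are independent and symmetric. Using $1/\psi\ge2-\psi$, we get
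\[
\EE[1-y_h^2\mid k]=\EE_\otimes\Big[\psi^{-1}\prod_i(1-z_i^2)\Big]\ge\EE_\otimes\Big[(2-\psi)\prod_i(1-z_i^2)\Big]=(1-\theta^2e_{h-1})^k.
\]
Averaging over $k$ and using $d\theta^2\le1$ gives $e_h\le1-\exp(-e_{h-1})\le2e_{h-1}/(2+e_{h-1})$. So $1/e_h\ge1/e_{h-1}+\frac12$, and $e_h\le2/h$.

By convexity, $|\atanh(\theta y)|\le\theta|\atanh y|$ and $|\atanh(\theta y)|\le|y|\atanh\theta$. Iterating (\ref{eq:rec}) to a fixed depth $g\ge1$ gives
\[
|y_h|\le\theta^{g-1}\atanh(\theta)\sum_{u\text{ at depth }g}|y^{(u)}_{h-g}|,
\]
where $y^{(u)}_{h-g}$ is computed on the subtree of $u$. By the symmetry between the two labels, given the first $g$ generations and their labels, the summands are independent copies of $|y_{h-g}|$.

The size of generation $g$ has finite moments of all orders. So it is at most $h^{1/8}$, except with probability $O(h^{-r})$. Each summand exceeds $h^{-1/4}$ with probability $O(h^{-1/2})$. Put $j=\lceil8r/3\rceil$. Among at most $h^{1/8}$ summands, $j$ or more exceed $h^{-1/4}$ with probability $O(h^{-3j/8})=O(h^{-r})$. Outside these exceptional events the sum is at most $j+1$. Since $j$ does not depend on $g$, we can choose $g$ with $\theta^{g-1}\atanh(\theta)(j+1)\le\eta$.
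\end{proof}

\subsection{Lemma \ref{lem:reg}}
\begin{proof}
Some node has degree at least $k$ with probability at most $na^k/k!$. This is $o(1)$ for $k=\lfloor(1+\eta)L\rfloor$. Balls of radius $2h+3$ then have at most $(\log n)^{2h+4}=e^{o(L)}$ nodes.

A node that is not tree-like is within distance $h+1$ of a cycle of length at most $2h+3$. The expected number of such cycles is at most $\sum_{j\le2h+3}a^j=e^{O(h)}$. By Markov's inequality and the bound on balls, a.a.s.\ at most $e^{o(L)}$ nodes are not tree-like.

Let $\mathcal T$ be a rooted labeled tree of depth at most $h+1$, with $s\le(\log n)^{2h+4}$ nodes. Suppose that $s_0$ of them have depth at most $h$, that $e_+$ edges join equal labels, and that $e_-$ edges join different labels. We count the embeddings of $\mathcal T$ as the ball of radius $h+1$ around a given $v$. Each of the $n-s$ other nodes, whose label is uniform, independently avoids the $s_0$ inner nodes with probability $1-ds_0/n+O(s^2/n^2)$. So the labeled ball is isomorphic to $\mathcal T$ with probability at most
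\[
\frac{n^{s-1}2^{-s}p^{e_+}q^{e_-}}{|\mathrm{Aut}\,\mathcal T|}\,e^{-ds_0+O(s^2/n)}=(1+o(1))\,\frac{(a/2)^{e_+}(b/2)^{e_-}e^{-ds_0}}{2\,|\mathrm{Aut}\,\mathcal T|}.
\]
The last fraction is the probability that the broadcast tree, cut at depth $h+1$, is isomorphic to $\mathcal T$.

In the broadcast tree, the number of children of the root whose subtrees have $|y_h|>\eta$ is Poisson. By Lemma \ref{lem:tree} with $r=4/\eta$, its mean is at most $C(\log n)^{-2/\eta}$. It therefore exceeds $\eta L$ with probability at most $(C(\log n)^{-2/\eta})^{\eta L}=n^{-2+o(1)}$. Summing over $\mathcal T$ and then over $v$ proves the last claim.
\end{proof}

\subsection{Corollary \ref{cor:grow}}
\begin{proof}
By Theorem \ref{thm:main}, it suffices to evaluate $K(t)$ and $Q(t)$.

(a) Here $\EE Z=o(\sqrt{a\log n})$, and $\operatorname{Var}Z=(a+b)/2$ is much larger than $\log n$. Cram\'er's moderate deviation theorem gives $\ell(t)\sim\sqrt{(a+b)\log n}$. It also gives $n\PP(Z>(1+\eta)\ell(t))\to0$ for each fixed $\eta>0$. By (\ref{eq:Kb}), $\log K(t)\sim\ell(t)\log\rho$. Finally, $\log\rho\sim2(a-b)/(a+b)$ because $\SNR=o(a)$.

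(b) The variable $Z\log\rho$ has mean $\frac{a-b}2\log\rho\asymp\SNR$ and standard deviation $\nu=\sqrt{(a+b)/2}\,\log\rho\asymp\sqrt{\SNR}$. If the SNR is bounded, both sides tend to $1$, by Lemma \ref{lem:crit}(c). Otherwise we may assume $\nu\to\infty$. The first inequality in (\ref{eq:Kb}) gives $R(t)\le n/t$. Apply the second with $x\log\rho=\log n-\sqrt\nu$. Together they give
\[
\PP\big(Z\log\rho\le\log n-\sqrt\nu\big)-te^{-\sqrt\nu}\le\frac{Q(t)}n\le\PP\big(Z\log\rho\le\log(n/t)\big).
\]
The central limit theorem for $Z$ completes the proof.
\end{proof}

\end{document}
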